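# On the Dennis–Marwil Factorization Update without Restarts: Local Divergence, and Semilocal Convergence under a New Row Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dennis–Marwil method factorizes the Jacobian once, keeps the lower factor, and gives a secant update to those rows of the upper factor that pass a threshold test. Its convergence theory requires periodic restarts, and Martínez asked whether local convergence can fail without them. We show that it can. For each threshold in $(0,1)$ we construct a sparse quadratic system on which the iterates tend to infinity from an open set of starting points accumulating at a nonsingular zero, although all pivots stay between $1/4$ and $2$. For threshold $0$, a rational system in two unknowns gives divergence. One further sparse quadratic system gives breakdown from points arbitrarily near its zero for every threshold in $[0,1)$. We then change only the row test. For Lipschitz continuous Jacobians satisfying a Kantorovich-type condition, the resulting method converges without restarts. It is $d$-step superlinear, where $d$ is the depth of the elimination, even though the lower factor is never corrected.

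*Mathematics subject classification:* 65H10.

*Key words:* Systems of nonlinear equations, Inexact Newton methods, Sparse factorization update, Dennis–Marwil method, Semilocal convergence.

## 1. Introduction

Let $\mathcal D\subset\mathbb R^n$ be open and convex, and let $F:\mathcal D\to\mathbb R^n$ be continuously differentiable. We wish to solve

$$F(x)=0. \tag{1.1}$$

For a large sparse problem, Newton's method is usually replaced by an inexact Newton method

$$x_{k+1}=x_k+s_k,\qquad F'(x_k)s_k=-F(x_k)+r_k. \tag{1.2}$$

There are two common ways to obtain $s_k$ cheaply.

The first is to run an inner iteration until $r_k$ is small. Its local theory is due to Dembo, Eisenstat and Steihaug [6]. Semilocal theorems, whose hypotheses do not involve the solution, were given by Guo [10] and by Ferreira and Svaiter [8], among others.

The second, which Guo [10] describes but does not analyze, is to factorize the Jacobian once and then update the factors. Since $F'(x_k)$ is never formed, $r_k$ cannot be monitored, and any bound on it has to be proved. This paper treats the basic method of this kind, that of Dennis and Marwil [7].

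A *pattern* is a set $\mathcal P$ of index pairs containing the diagonal. A matrix *fits* $\mathcal P$ if it vanishes outside $\mathcal P$. The pattern is *closed* if it contains its fill-in, that is, if $(i,j),(j,l)\in\mathcal P$ and $j<\min\{i,l\}$ imply $(i,l)\in\mathcal P$. A nonsingular matrix with an LU factorization fits a closed pattern exactly when both factors do.

Let $\mathcal P$ be the smallest closed pattern that all $F'(x)$ fit. Let $F'(x_0)=LU_0$ with $L$ unit lower triangular, any interchanges having been made beforehand. The iteration is

$$g_k=L^{-1}F(x_k),\qquad U_ks_k=-g_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.3}$$

A second subscript denotes a component. Let $s_k^{(i)}$ be obtained from $s_k$ by keeping the components $j\ge i$ with $(i,j)\in\mathcal P$ and setting the others to zero. To *update row $i$* means to apply Schubert's formula [17]

$$e_i^TU_{k+1}=e_i^TU_k+\frac{g_{k+1,i}}{\|s_k^{(i)}\|_2^2}\,(s_k^{(i)})^T, \tag{1.4}$$

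which gives $(U_{k+1}s_k)_i=y_{k,i}$. The other rows are kept. In the Dennis–Marwil method (see [7, 9]), row $i$ is updated when

$$\|s_k^{(i)}\|_2>\alpha\|s_k\|_2. \tag{1.5}$$

The threshold $\alpha\in[0,1)$ guards against small denominators, and $\alpha=0$ gives the unguarded update. The known result is the following.

**Theorem 1.1** (see [7]). *Let $F'$ be Lipschitz continuous near a zero $x^*$, let the leading principal minors of $F'(x^*)$ be nonzero, and let $\alpha>0$. If the method (1.3)–(1.5) is restarted at fixed intervals with a new Jacobian and a new factorization, then it converges to $x^*$ from every sufficiently close $x_0$.*

Later methods avoid restarts by changing both factors. Johnson and Austria [11], Chadee [5], and Bai and Wang [2, 3] update the upper factor together with the inverse of the lower one. This inverse is in general much less sparse than the factor itself. Martínez [13] gave a locally superlinearly convergent family that has the Dennis–Marwil method as a limiting case, but not as a member. His survey [14] lists as an open question whether there is a counterexample to local convergence of the Dennis–Marwil method without restarts. We know of no earlier answer.

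In Section 2 we answer this question. Theorem 2.5 gives, for each $\alpha\in[0,1)$, a system on which the method is well defined and $\|x_k\|\to\infty$ from an open set of starting points accumulating at a nonsingular zero. That system depends on $\alpha$. Theorem 2.6 gives one system, with $F'(x^*)=I$, on which no threshold in $[0,1)$ prevents breakdown near $x^*$. The examples with $\alpha>0$ use sparse patterns, and we do not settle the case of a full pattern with $\alpha>0$.

In Section 3 we keep (1.3) and (1.4) and replace only the test. Write $j\prec i$ if there is a chain $j=j_0<j_1<\dots<j_r=i$, $r\ge1$, with all $(j_{q+1},j_q)\in\mathcal P$. Let $d\le n$ be the largest number of indices in such a chain, with $d=1$ if there is none. We update row $i$ when

$$|g_{k+1,i}|>\tau\max_{j\prec i}|y_{k,j}|, \tag{1.6}$$

where $0<\tau\le1/3$ and an empty maximum is zero. All these maxima are found in one pass through the lower part of $\mathcal P$. A step therefore still costs one evaluation of $F$ and $O(|\mathcal P|)$ operations.

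For Lipschitz continuous $F'$, Theorem 3.4 gives an explicit Kantorovich-type condition under which this method converges without restarts and

$$\|x_{k+d}-x^*\|=o(\|x_k-x^*\|).$$

The condition involves $\tau$, the condition number of $U_0$ and the length of its rows, but not $n$ itself. Thus multistep superlinear convergence does not require updating the lower factor. In Section 4 we deduce local convergence, and show that after a suitable scaling of the equations the lower factor can even be discarded.

Several ideas come from elsewhere. The slow drift in our examples resembles parameter drift and bursting in adaptive control [1], and (1.6) is a relative dead zone of the kind used there [12]. The summation in Lemma 3.3 follows Broyden, Dennis and Moré [4], and an explicit rate is extracted from it as in [16]. For stationary iterations it is classical that a nilpotent iteration matrix gives R-superlinear convergence [15]. The new point in Section 3 is that the dead zone can be made strictly triangular, so that the error it ignores is nilpotent.

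## 2. Divergence Theorems

We first reduce the problem to a linear system with slightly wrong initial factors.

Let $A$ be a unit upper triangular matrix fitting a closed pattern $\mathcal P$. Let $\mathcal R$ be a set of row indices such that, in each row outside $\mathcal R$, the pattern consists exactly of the nonzero positions of $A$. Call $(L,U,z)$ *admissible* if $L$ is unit lower triangular, $U$ is nonsingular and upper triangular, both fit $\mathcal P$, and

$$e_i^TU=e_i^TA,\qquad (Az)_i=0\qquad (i\notin\mathcal R).$$

The *linear process* of this triple is (1.3)–(1.5) for $F(x)=Ax$, with pattern $\mathcal P$, lower factor $L$, $U_0=U$ and $x_0=z$. For $i\notin\mathcal R$, induction gives $g_{k,i}=(Ax_k)_i=0$, so these rows never change. Multiplying $z$ by a nonzero number scales all $x_k$ and leaves all $U_k$ unchanged.

Define the quadratic mapping

$$\Phi(x,W,v,\zeta)=\big((A+W)x+\zeta v,\ W,\ v,\ \zeta\big). \tag{2.1}$$

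Here $\zeta$ is a scalar, the matrix $W$ fits $\mathcal P$, and both $W$ and the vector $v$ vanish in the rows outside $\mathcal R$. The only zero of $\Phi$ is $0$, and $\Phi'(0)=\operatorname{diag}(A,I)$. Near $0$, partial pivoting makes no interchanges.

**Lemma 2.1.** *Let $(L,U,z)$ be admissible and $\zeta\ne0$. Apply the Dennis–Marwil method to $\Phi$, with the exact initial Jacobian, from*

$$X_0=(z,\ LU-A,\ Az/\zeta,\ \zeta).$$

*After one step, it reproduces the linear process of $(L,U,z)$ in the variables $x$, with all other variables zero. If $\alpha>0$, the same holds from every nearby starting point, for an admissible triple that tends to $(L,U,z)$ as that point tends to $X_0$.*

*Proof.* At a starting point $(x,W,v,\zeta)$, the Jacobian is block upper triangular with diagonal blocks $A+W$ and $I$. Its factors have those of $A+W$ as their leading blocks.

The first step is a Newton step, so it sets $W,v,\zeta$ to zero. The corresponding residuals then vanish, their rows never change, and these variables stay zero. From then on the other columns of the upper factor play no part in (1.3)–(1.5), and we have a linear process. It is admissible because the equations with $i\notin\mathcal R$ are $(Ax)_i=0$, which a Newton step solves exactly.

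The $x$-part $\dot x$ of the first step satisfies

$$(A+W)\dot x=\zeta v-Ax.$$

At $X_0$ this gives $\dot x=0$, so the first update leaves the leading block $U$ unchanged. Near $X_0$, the vector $\dot x$ is small. If $\alpha>0$, the denominators used in (1.4) are at least $\alpha^2\zeta^2$. Hence the change in the leading block tends to zero, whichever rows pass the test. ∎

If $(L,U)$ is close to $(I,A)$, we can make $X_0$ close to $0$ by replacing $z$ with $\zeta^2z$ and taking $\zeta$ small. It therefore suffices to find failing linear processes with $(L,U)\to(I,A)$.

### 2.1. Divergence Theorem: Type I

Fix $0<\alpha<1$. Choose $M\ge2/\alpha$ so large that

$$\Theta=M^2(\alpha^{-2}-1)-2>1,$$

and put $M'=\frac12\sqrt{9\Theta-1}$. In $\mathbb R^7$, let

$$Az=\big(z_1-Mz_5,\ \ z_2-M'(z_3-z_4),\ \ z_3,\ \ z_4,\ \ z_5,\ \ z_6-Mz_7,\ \ z_7\big)^T.$$

Let $\mathcal R=\{3,4,5,7\}$. Let $\mathcal P$ consist of the nonzero positions of $A$ together with $(5,3)$, $(5,4)$ and $(5,6)$. It is closed, because rows 3 and 4 have no off-diagonal positions.

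For small $\epsilon>0$, put

$$\rho=\frac{M^2-\epsilon^3}{M^2+\epsilon^3},\qquad \lambda=\frac1\rho-\frac{1-\epsilon}{1+\epsilon}=2\epsilon+O(\epsilon^2),\qquad t_k=(1-\epsilon)\rho^{k+1}.$$

These numbers satisfy

$$1-\rho=(1+\rho)\frac{\epsilon^3}{M^2},\qquad (1+\epsilon)\lambda\rho=1+\epsilon-\rho(1-\epsilon)=(1+\rho)\,\epsilon\,\frac{\epsilon^2+M^2}{M^2}. \tag{2.2}$$

Take $L=I+\epsilon e_5(e_3-e_4)^T$. Let $U$ agree with $A$ except that

$$U_{33}=\frac1{1-\lambda},\qquad U_{44}=\frac1{1-\lambda\rho},\qquad U_{77}=\frac1{1+\lambda},\qquad U_{56}=\frac{\epsilon^2}{M}.$$

Finally, take

$$z_3=-\frac1{1-\lambda},\qquad z_4=-(1+\epsilon),\qquad z_5=\epsilon z_3,\qquad z_7=-\frac1{1+\lambda},$$

and determine $z_1,z_2,z_6$ by admissibility. Clearly $(L,U)\to(I,A)$ as $\epsilon\to0$.

The upper factor cannot represent the small coupling in $L$. We shall see that the update attributes it to the fifth pivot, which drifts from $1$ to about $1/3$. The test then shuts off, and the wrong pivot makes the iteration unstable.

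As long as the process is defined, rows 3, 4 and 7 are never updated, and

$$s_k=\lambda^k\big(M\epsilon\sigma_k,\ \ M'(1-t_k),\ \ 1,\ \ t_k,\ \ \epsilon\sigma_k,\ \ (-1)^kM,\ \ (-1)^k\big)^T \tag{2.3}$$

for some number $\sigma_k$. Indeed, while these rows are unchanged, components 3, 4 and 7 of $x_k$ are multiplied at each step by $\lambda$, $\lambda\rho$ and $-\lambda$. Rows 1, 2 and 6 then give (2.3). In turn, (2.3) and $\alpha M\ge2$ show that rows 3, 4 and 7 fail (1.5) strictly.

By (2.3), row 5 passes the test exactly when

$$\varphi(t_k)+c\,\epsilon^2\sigma_k^2<\Theta, \tag{2.4}$$

where

$$\varphi(t)=M'^2(1-t)^2+t^2,\qquad c=M^2+1-\alpha^{-2}>0.$$

The function $\varphi$ is convex, and $\varphi(1/3)=\Theta>1=\varphi(1)$. So for small $\epsilon$ there is $t^*\in(1/3,1)$ such that $\varphi+c\epsilon^2-\Theta$ is positive on $[0,t^*)$ and negative on $(t^*,1]$. Moreover, $t^*\to1/3$ as $\epsilon\to0$.

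The quotient $\ln(t^*/(1-\epsilon))/\ln\rho$ is continuous in $\epsilon$ and tends to infinity. Hence there are arbitrarily small $\epsilon$ for which it is not an integer, and we use only these. Then $t_k\ne t^*$ for all $k$. Let $K$ be the first index with $t_K<t^*$. Since $\rho t^*<t_K<t^*$, we have $\rho^K\to1/3$ as $\epsilon\to0$.

**Lemma 2.2.** *For $0\le k\le K$, we have $x_{k,5}=\epsilon x_{k,3}$ and $\sigma_k=1$. The entries of row 5 of $U_k$ in columns 5 and 6 are*

$$\rho^k\big(1,\ (-1)^k\epsilon^2/M\big). \tag{2.5}$$

*Proof.* The relation $x_{k,5}=\epsilon x_{k,3}$ and formula (2.5) hold for $k=0$. Suppose they hold for $k$. Then

$$g_{k,5}=x_{k,5}-\epsilon(x_{k,3}-x_{k,4})=-\epsilon(1+\epsilon)(\lambda\rho)^k.$$

The fifth equation of $U_ks_k=-g_k$ becomes $\epsilon\sigma_k+\epsilon^2=\epsilon(1+\epsilon)$. Thus $\sigma_k=1$. It follows that $x_{k+1,5}=\epsilon x_{k+1,3}$ and $g_{k+1,5}=\lambda\rho\, g_{k,5}$.

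If $k<K$, then (2.4) holds. By (1.4) and (2.2), the increment of row 5 is

$$-\frac{\epsilon(1+\epsilon)\lambda\rho}{\epsilon^2+M^2}\,\rho^k\big(\epsilon,\ (-1)^kM\big)=-\rho^k\Big(1-\rho,\ \ (1+\rho)(-1)^k\frac{\epsilon^2}{M}\Big).$$

Adding this to (2.5) gives (2.5) for $k+1$. ∎

The next identity holds for any admissible triple. Write $L=I+e_5(l_3e_3+l_4e_4)^T$, and let $(u,w)$ be the entries of row 5 of $U_k$ in columns 5 and 6. If $U_{k+1}=U_k$, subtracting the fifth equations at steps $k$ and $k+1$ gives

$$u\,s_{k+1,5}=(u-1)s_{k,5}+l_3s_{k,3}+l_4s_{k,4}-w(s_{k+1,6}-s_{k,6}). \tag{2.6}$$

**Lemma 2.3.** *If $\epsilon$ is small enough, row 5 fails (1.5) strictly for every $k\ge K$, and $|\sigma_k|\to\infty$.*

*Proof.* For $k\ge K$ we have $t_k<t^*$. By (2.4), row 5 therefore fails the test strictly whenever $|\sigma_k|\ge1$. This is so at $k=K$. As long as it remains so, $u=\rho^K$ and (2.6) reads

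$$u\lambda\sigma_{k+1}=(u-1)\sigma_k+1-t_k+(-1)^{k-K}u\epsilon(1+\lambda). \tag{2.7}$$

Using $t_K=u\rho(1-\epsilon)$ and (2.2), we obtain

$$\sigma_{K+1}=\rho(1+\epsilon)+\epsilon=1+2\epsilon+O(\epsilon^3)>1.$$

Next, $t_{K+1}=u(1-\epsilon)+O(\epsilon^3)$, so

$$u\lambda\sigma_{K+2}=2\epsilon(u-1)+O(\epsilon^2).$$

Hence $\sigma_{K+2}\to-2$ as $\epsilon\to0$. Finally, for small $\epsilon$ and $|\sigma_k|\ge1.9$, equation (2.7) gives

$$u\lambda|\sigma_{k+1}|\ge0.66|\sigma_k|-1.01\ge0.1|\sigma_k|.$$

Taking $\epsilon$ so small that $u\lambda\le0.05$, we get $|\sigma_{k+1}|\ge2|\sigma_k|$ for all $k\ge K+2$ by induction. ∎

**Lemma 2.4.** *Suppose that the linear process of an admissible triple satisfies, at some step $k$,*

$$\begin{cases}0.3<u<0.35,\qquad |w|<0.01,\qquad |l_3|+|l_4|<0.01,\\[2pt] \tfrac12<(U_k)_{ii}<2\quad\text{and}\quad M|s_{k,i}|<|s_{k,5}|\qquad(i=3,4,7).\end{cases} \tag{2.8}$$

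*Then $U_j=U_k$ for all $j\ge k$, and $\|x_j\|_2\to\infty$.*

*Proof.* We have $s_{k,6}=Ms_{k,7}$ and $s_{k,1}=Ms_{k,5}$. So for $i\in\mathcal R$,

$$\|s_k^{(i)}\|_2\le\sqrt2\,|s_{k,5}|<\alpha M|s_{k,5}|\le\alpha\|s_k\|_2.$$

Thus $U_{k+1}=U_k$. For $i=3,4,7$, the component $s_{k,i}$ is multiplied by $1-1/(U_k)_{ii}$, whose modulus is less than one. By (2.6),

$$|s_{k+1,5}|\ge\frac{0.65-0.01-0.02}{0.35}\,|s_{k,5}|\ge\frac32|s_{k,5}|.$$

Hence (2.8) persists and $\|s_j\|_2\to\infty$. Since $s_j=-U_k^{-1}L^{-1}Ax_j$ for $j\ge k$, the lemma follows. ∎

These lemmas give the answer to Martínez's question.

**Theorem 2.5.** *For every $\alpha\in[0,1)$ there are an analytic mapping $F:\mathbb R^n\to\mathbb R^n$ and an open set $\Omega$ with $0\in\overline\Omega$ such that:*

(i) *$F(0)=0$, $F'(0)$ is unit upper triangular, and $F'$ is globally Lipschitz continuous;*

(ii) *from every $x_0\in\Omega$, the Dennis–Marwil method with threshold $\alpha$, exact initial Jacobian and no restarts is well defined, and $\|x_k\|_2\to\infty$.*

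*For $\alpha>0$, one can take $F$ quadratic and $n=19$, with all diagonal entries of all $U_k$ in $(1/4,2)$. For $\alpha=0$, one can take $F$ rational and $n=2$.*

*Proof.* Let $\alpha>0$. By (2.3) and Lemmas 2.2 and 2.3, the process constructed above satisfies (2.8) at some finite step, and its pivots lie in $(1/4,2)$. Up to that step, every test in a row of $\mathcal R$ is passed or failed strictly. Tests in the other rows have no effect. By continuity, the process of every nearby admissible triple also reaches (2.8) with pivots in $(1/4,2)$. It diverges by Lemma 2.4.

Take $F=\Phi$, which has $7+7+4+1=19$ unknowns. Lemma 2.1 gives nonempty open sets of divergent starting points arbitrarily close to $0$. Let $\Omega$ be their union.

Now let $\alpha=0$. Take

$$F(b,a)=\big(b,\ f(a)+b^2\big),\qquad f(a)=\frac a{1+a^2},$$

and start from $(\epsilon,a_0)$, where $a_0=\xi\epsilon^2$ and $3/2\le\xi\le3$. Then $L_{21}=2\epsilon$ and $g_{0,2}=f(a_0)-\epsilon^2$. All later iterates have the form $(0,a_k)$, and

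$$a_1=\epsilon^2+O(\epsilon^6),\qquad y_{0,2}=(2-\xi)\epsilon^2+O(\epsilon^6),\qquad a_2=a_1+\frac{f(a_1)(a_0-a_1)}{y_{0,2}}.$$

Fix a small $\epsilon$. As $\xi$ increases to the first zero of $y_{0,2}$, we have $a_2\to+\infty$. So $a_1>0$ and $a_1a_2>1$ on a nonempty open set of starting points within $O(\epsilon)$ of $0$.

From then on, the method is the scalar secant method for $f$. By induction its slopes are nonzero, $a_{k-1}a_k>1$, and

$$a_{k+1}=\frac{a_{k-1}a_k}{a_{k-1}a_k-1}\,(a_{k-1}+a_k)>a_{k-1}+a_k\qquad(k\ge2).$$

Hence $a_k\to\infty$. ∎

**Remark.** For $\alpha>0$, a safeguard against tiny pivots never acts in this example. Also, the steps decrease like $\lambda^k$, with $\lambda\approx2\epsilon$, for a number of iterations of order $\epsilon^{-3}$ before they grow. The theorem concerns exact arithmetic. An ordinary stopping test would end the computation long before the growth begins.

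### 2.2. Divergence Theorem: Type II

The matrix $A$ above depends on $\alpha$, and it is ill conditioned when $\alpha$ is small. One might therefore hope that each problem has some threshold for which the method is locally well defined and convergent. This is also false.

**Theorem 2.6.** *There is a quadratic mapping $F$ with $F(0)=0$ and $F'(0)=I$ that has the following property. For every $\alpha\in[0,1)$, there are starting points arbitrarily close to $0$ from which the Dennis–Marwil method, with exact initial Jacobian and no restarts, reaches a singular $U_k$ while $F(x_k)\ne0$.*

*Proof.* Let $A=I$ be of order 10, and let $\mathcal R$ contain all rows. Let $\mathcal P$ consist of the first six columns, the diagonal, and the positions $(7,8)$ and $(7,9)$. This pattern is closed. Take $F=\Phi$, which does not depend on $\alpha$. By Lemma 2.1, it suffices to find linear processes that break down and have $(L,U)\to(I,I)$.

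For $\alpha=0$, take $L^{-1}=I+\epsilon e_{10}e_1^T$ and $U=I$, and choose $z$ so that $g_0=-e_1+\epsilon e_{10}$. Then $s_{0,10}=-\epsilon$ and $y_{0,10}=0$. The last pivot of $U_1$ is zero, while $g_{1,10}=\epsilon$.

For $\alpha>0$, fix $M>0$ with $\alpha^2M^2>5$ and $(1-\alpha^2)M^2>5$. Let $1/\epsilon$ be a large integer, and put $J=\epsilon^{-3}$. The vectors

$$\xi_k=\Big(1,\ \ \tfrac{k}{2J},\ \ (-1)^k,\ \ (-1)^k\tfrac{k}{2J},\ \ \cos\tfrac{k\pi}2,\ \ \sin\tfrac{k\pi}2\Big)^T$$

satisfy $\xi_{k+1}=R\xi_k$ for a matrix $R$ with $\|R\|_2\le2$. Also, $\|\xi_k\|_2^2\le5$ for $0\le k\le2J$.

Define $a_k=(a_{k,7},\dots,a_{k,10})$ and $b_{k,7}$ by

$$\begin{aligned}a_{2j}&=\big(\epsilon,\ (-1)^jM,\ 0,\ 0\big),& b_{2j,7}&=-\epsilon(1-j/J)-\epsilon^2M^2/2,\\ a_{2j+1}&=(0,\ 0,\ 1,\ M),& b_{2j+1,7}&=-\epsilon(\epsilon^2+M^2).\end{aligned}$$

Put $b_{k,i}=-a_{k,i}$ for $i=8,9,10$. Each of these sequences is a fixed linear combination of the components of $\xi_k$. The coefficients are $O(\epsilon)$ for $i=7$ and $O(1)$ for $i\ge8$. Hence there are vectors $l_i\in\mathbb R^6$ of size $O(\epsilon)$ such that

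$$l_i^T\xi_k=\epsilon b_{k+1,i}-b_{k,i}-a_{k,i}\qquad(k\ge0,\ \ 7\le i\le10). \tag{2.9}$$

Let $\Lambda$ be the matrix with rows $l_i^T$, factorize $(I-\epsilon R)^{-1}=L'U'$, and set

$$L^{-1}=\begin{pmatrix}L'^{-1}&0\\ \Lambda&I\end{pmatrix},\qquad q_j=\big(1-j/J,\ \ (-1)^j\epsilon^2M/2,\ \ \epsilon(\epsilon^2+M^2)\big).$$

Let $U$ be $\operatorname{diag}(U',I)$ with the entries of row 7 in columns 7, 8, 9 replaced by $q_0$. Then $(L,U)\to(I,I)$ as $\epsilon\to0$. Take $-(I-\epsilon R)^{-1}\xi_0$ as the first six components of $z$. Choose the other four so that $g_{0,i}=b_{0,i}$ for $i\ge7$.

We claim that, for $0\le k\le2J-1$:

(a) the first six components of $x_k$ are $-\epsilon^k(I-\epsilon R)^{-1}\xi_k$;

(b) $g_{k,i}=\epsilon^kb_{k,i}$ for $i\ge7$;

(c) $U_k$ is $U$ with $q_0$ replaced by $q_{\lceil k/2\rceil}$.

These hold for $k=0$. Suppose they hold for some $k\le2J-2$. Then $U_k$ is nonsingular, and substitution in $U_ks_k=-g_k$ shows that

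$$s_k=\epsilon^k(\xi_k^T,\ a_k)^T.$$

This gives (a) for $k+1$. Since $g_{k+1,i}=g_{k,i}+s_{k,i}+\epsilon^kl_i^T\xi_k$, equation (2.9) gives (b).

To prove (c), note that $\|s_k\|_2\ge M\epsilon^k$, so rows 1 to 6 fail the test. In rows 8, 9 and 10, either $s_{k,i}=0$ or $g_{k+1,i}=0$, so these rows do not change. For odd $k$, we have $\|s_k^{(7)}\|_2=\epsilon^k$, and row 7 fails the test. For $k=2j$ it passes, because

$$\epsilon^2+M^2>\alpha^2(5+\epsilon^2+M^2).$$

By (1.4), its increment is then

$$-\epsilon^2\big(\epsilon,\ (-1)^jM,\ 0\big)=q_{j+1}-q_j.$$

This proves the claim. The seventh pivot of $U_{2J-1}$ is the first entry of $q_J$, which is zero, while $g_{2J-1,7}\ne0$. ∎

## 3. Semilocal Convergence Theorem

We now study the method (1.3), (1.4), (1.6), with $0<\tau\le1/3$. In this section, $\|\cdot\|$ denotes the maximum norm and the induced row-sum norm. Let $p$ be the largest number of positions in a row of the upper triangular part of $\mathcal P$, including the diagonal.

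Let $F'(x_0)=L_0U_0$ be nonsingular. The standard choice in (1.3) is $L=L_0$, but we allow any unit lower triangular $L$ fitting $\mathcal P$. Assume that

$$\begin{cases}\|L^{-1}F(x_0)\|\le\beta,\qquad \|U_0^{-1}\|\le\mu,\qquad \|I-L_0^{-1}L\|\le\tau/6,\\[2pt] \|L_0^{-1}(F'(x)-F'(x'))\|\le\gamma\|x-x'\|\qquad(x,x'\in\mathcal D).\end{cases} \tag{3.1}$$

With $h=\mu^2\beta\gamma$ and $\kappa=\mu\|U_0\|$, assume also that

$$h\le\min\Big\{\frac\tau{30},\ \frac1{36\kappa\sqrt p}\Big\},\qquad \overline{B(x_0,4\mu\beta)}\subset\mathcal D. \tag{3.2}$$

If some $g_k$ vanishes, the sequence is constant from then on. Quotients by $\|g_k\|$ or $\|s_k\|$ are then read as zero.

The first lemma is a standard perturbation bound for LU factors, in the form that we need.

**Lemma 3.1.** *If $\|E\|\le\delta<1$, there are a strictly lower triangular $N$ and an upper triangular $V$ with*

$$(I-N)(I+E)=I+V,\qquad \|N\|\le\frac\delta{1-\delta}.$$

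*If $N',V'$ correspond in the same way to $E'$, with $\|E'\|\le\delta$, then*

$$\|V-V'\|\le\frac{\|E-E'\|}{(1-\delta)^2}.$$

*Proof.* Let $\operatorname{low}Z$ be the strictly lower triangular part of $Z$. Deleting entries does not increase the row-sum norm. Hence $Z\mapsto E-(\operatorname{low}Z)E$ is a contraction, and its fixed point satisfies $\|Z\|\le\delta/(1-\delta)$. Put $N=\operatorname{low}Z$ and $V=Z-N$. Then $(I-N)(I+E)=I-N+Z=I+V$. The last bound follows from

$$Z-Z'=(I-N)(E-E')-(N-N')E'. \qquad ∎$$

The next lemma explains the test (1.6). An accepted update moves the row closer to the correct upper factor, in spite of the error in the lower factor.

**Lemma 3.2.** *Suppose that $y_k=Ts_k+Cy_k$. Here $T$ is upper triangular and fits $\mathcal P$, $\|C\|\le\tau/3$, and $C_{ij}=0$ unless $j\prec i$. If row $i$ passes (1.6), then $s_k^{(i)}\ne0$ and*

$$\|e_i^T(U_{k+1}-T)\|_2^2\le\|e_i^T(U_k-T)\|_2^2-\frac{g_{k+1,i}^2}{3p\|s_k\|^2}.$$

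*Proof.* Put $g=g_{k+1,i}$ and $\nu=(Cy_k)_i$. By (1.6), $|\nu|<|g|/3$. Since $U_ks_k=y_k-g_{k+1}$, and both $U_k$ and $T$ fit $\mathcal P$,

$$e_i^T(U_k-T)s_k^{(i)}=\nu-g\ne0.$$

Thus $s_k^{(i)}\ne0$. By (1.4), the squared Euclidean norm of the $i$th row of $U_k-T$ changes by

$$\frac{2g(\nu-g)+g^2}{\|s_k^{(i)}\|_2^2}\le-\frac{g^2}{3\|s_k^{(i)}\|_2^2}.$$

It remains to use $\|s_k^{(i)}\|_2^2\le p\|s_k\|^2$. ∎

Put $\theta_{k,i}=|g_{k+1,i}|/\|g_k\|$ if row $i$ is updated at step $k$, and $\theta_{k,i}=0$ otherwise. Let $\theta_k=\max_i\theta_{k,i}$.

**Lemma 3.3.** *Assume (3.1) and (3.2). Suppose that $\|U_j^{-1}\|\le2\mu$ and $\|g_j\|\le2^{-j}\beta$ for $0\le j\le k$. Then $x_{k+1}\in\overline{B(x_0,4\mu\beta)}$, the matrix $U_{k+1}$ is well defined, and*

$$\|U_{k+1}^{-1}\|\le2\mu,\qquad \sum_{j=0}^k\theta_{j,i}^2\le\frac14\qquad(1\le i\le n).$$

*Proof.* We have $\sum_{j\le k}\|s_j\|\le4\mu\beta$, so $x_0,\dots,x_{k+1}$ lie in the ball. For $0\le j\le k$, define $J_j$ and $E_j$ by

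$$J_j=\int_0^1F'(x_j+ts_j)\,dt=L_0(I+E_j)U_0.$$

Set $E_{-1}=0$ and $s_{-1}=0$. By (3.1),

$$\|E_j-E_{j-1}\|\le\tfrac12\mu\gamma\big(\|s_{j-1}\|+\|s_j\|\big).$$

Therefore

$$\sum_{j=0}^k\|E_j-E_{j-1}\|\le4h,\qquad \|E_j\|\le4h\le\frac2{45}.$$

Let $N_j,V_j$ be given by Lemma 3.1, and put

$$\bar L_j=L_0(I-N_j)^{-1},\qquad T_j=(I+V_j)U_0,\qquad T_{-1}=U_0.$$

Then $J_j=\bar L_jT_j$ is the LU factorization of a nonsingular matrix fitting $\mathcal P$, so both factors fit $\mathcal P$. Lemma 3.1 also gives

$$\sum_{j=0}^k\|T_j-T_{j-1}\|\le\frac{4h\|U_0\|}{(1-4h)^2}\le\Delta,\qquad \Delta:=5h\|U_0\|. \tag{3.3}$$

From $Ly_j=J_js_j$ we obtain

$$y_j=T_js_j+C_jy_j,\qquad C_j=I-\bar L_j^{-1}L=(I-L_0^{-1}L)+N_jL_0^{-1}L.$$

The matrices $\bar L_j$ and $L$ are unit lower triangular and fit $\mathcal P$, and $\prec$ is transitive. So the $(i,l)$ entry of $C_j$ vanishes unless $l\prec i$. Moreover,

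$$\|C_j\|\le\frac\tau6+\frac{4h}{1-4h}\cdot\frac{19}{18}\le\frac\tau6+5h\le\frac\tau3.$$

Thus Lemma 3.2 applies at every step $j\le k$, and $U_{k+1}$ is well defined.

Fix $i$, and define $b_j\ge0$ by $b_{-1}=0$ and

$$b_j^2=\|e_i^T(U_{j+1}-T_j)\|_2^2+\frac1{12p\mu^2}\sum_{l=0}^j\theta_{l,i}^2.$$

Lemma 3.2 and $\|s_j\|\le2\mu\|g_j\|$ give

$$b_j^2\le\|e_i^T(U_j-T_j)\|_2^2+\frac1{12p\mu^2}\sum_{l=0}^{j-1}\theta_{l,i}^2.$$

This also holds when row $i$ is not updated. By the triangle inequality, $b_j\le b_{j-1}+\|T_j-T_{j-1}\|$. Hence $b_k\le\Delta$ by (3.3), and

$$\sum_{j=0}^k\theta_{j,i}^2\le12p\mu^2\Delta^2=300p\kappa^2h^2\le\frac14.$$

Finally, $\|U_{k+1}-T_k\|\le\sqrt p\,\Delta$ and $\|T_k-U_0\|\le\Delta$, so

$$\mu\|U_{k+1}-U_0\|\le10\sqrt p\,\kappa h\le\frac12.$$

Banach's lemma gives $\|U_{k+1}^{-1}\|\le2\mu$. ∎

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $0<\tau\le1/3$, and assume (3.1) and (3.2). Then the method (1.3), (1.4), (1.6), without restarts, is well defined. Its iterates stay in $\overline{B(x_0,4\mu\beta)}$ and converge to a solution $x^*$ of (1.1). Moreover,*

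$$\|x_k-x^*\|\le4\mu\beta\,2^{-k}\qquad(k\ge0), \tag{3.4}$$

$$\|x_{md}-x^*\|\le4\mu\beta\,2^{-md}\Big(\frac nm\Big)^{m/2}\qquad(m\ge1). \tag{3.5}$$

*Unless $x^*$ is reached in finitely many steps,*

$$\lim_{k\to\infty}\frac{\|x_{k+d}-x^*\|}{\|x_k-x^*\|}=0. \tag{3.6}$$

*Proof.* Define the level $\ell(i)$ to be $1$ if there is no $j\prec i$, and $1+\max_{j\prec i}\ell(j)$ otherwise. Then $1\le\ell(i)\le d$. Put

$$a_{l,k}=\max\{|g_{k,i}|:\ \ell(i)\le l\},\qquad a_{0,k}=0,$$

so that $a_{d,k}=\|g_k\|$.

Suppose the hypotheses of Lemma 3.3 hold up to $k$, as they do for $k=0$. Let $i$ attain the maximum in $a_{l,k+1}$. If row $i$ is updated, then $a_{l,k+1}\le\theta_k\|g_k\|$. Otherwise (1.6) fails, and

$$a_{l,k+1}\le\tau(a_{l-1,k}+a_{l-1,k+1})\le\tfrac13(a_{l-1,k}+a_{l,k+1}).$$

In both cases,

$$a_{l,k+1}\le\max\big\{\theta_k\|g_k\|,\ \tfrac12a_{l-1,k}\big\}\qquad(1\le l\le d). \tag{3.7}$$

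Lemma 3.3 gives $\theta_k\le1/2$ and $\|U_{k+1}^{-1}\|\le2\mu$. Taking $l=d$ in (3.7), we get $\|g_{k+1}\|\le\frac12\|g_k\|$. This completes the induction.

The steps are therefore summable, $x_k$ converges to a zero $x^*$ of $F$, and

$$\|x_k-x^*\|\le\sum_{j\ge k}2\mu\|g_j\|\le4\mu\|g_k\|. \tag{3.8}$$

This proves (3.4).

Now apply (3.7) $d$ times, lowering the level by one each time. Since $a_{0,k}=0$ and $\|g_{k+j}\|\le2^{-j}\|g_k\|$, we obtain

$$\|g_{k+d}\|\le2^{-d}\eta_k\|g_k\|,\qquad \eta_k=2\max_{0\le j<d}\theta_{k+j}. \tag{3.9}$$

By Lemma 3.3, $\sum_k\theta_k^2\le n/4$. Hence $\eta_k\to0$ and $\sum_{j\ge0}\eta_{jd}^2\le n$. The arithmetic–geometric mean inequality gives

$$\prod_{j=0}^{m-1}\eta_{jd}\le(n/m)^{m/2}.$$

With (3.8) and (3.9), this proves (3.5). Since $F'$ is bounded on the ball, $\|g_k\|$ is at most a constant times $\|x_k-x^*\|$. Thus (3.8) and (3.9) also give (3.6). ∎

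## 4. Applications

In this section, $x^*$ is a zero of $F$, $F'$ is Lipschitz continuous near $x^*$, and the leading principal minors of $F'(x^*)$ are nonzero. For nonsingular $F'(x^*)$, the last condition can always be met by reordering the equations. We fix $0<\tau\le1/3$.

### 4.1. Local Convergence without Restarts

The systems in Section 2 satisfy these assumptions, so the following statement is false for the test (1.5), whatever $\alpha\in[0,1)$ is chosen.

**Corollary 4.1.** *From every $x_0$ sufficiently close to $x^*$, the method (1.3), (1.4), (1.6) with $LU_0=F'(x_0)$ is well defined and converges to $x^*$ without restarts. The convergence is finite or $d$-step superlinear in the sense of (3.6).*

*Proof.* The LU factors of $F'(x_0)$ depend continuously on $x_0$ near $x^*$. So $\mu$, $\gamma$ and $\kappa$ can be kept bounded as $x_0\to x^*$, while $\beta\to0$. Theorem 3.4 therefore applies. The limit lies within $4\mu\beta$ of $x_0$, and it equals $x^*$ because this zero is isolated. ∎

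For example, consider a tridiagonal Jacobian of order $n=2^r-1$ in the ordering of cyclic reduction. Then $p\le3$ and $d\le r$. Each step takes $O(n)$ operations besides the evaluation of $F$, and the convergence is $\log_2(n+1)$-step superlinear.

### 4.2. A Triangular Splitting Method

For $L=I$, the iteration (1.3) is $x_{k+1}=x_k-U_k^{-1}F(x_k)$. This is the Newton-splitting method of [10] with one inner step and splitting matrix $U_k$. It stores no lower factor at all.

**Corollary 4.2.** *Let $S=\operatorname{diag}(\omega^{\ell(1)},\dots,\omega^{\ell(n)})$, where $\omega>0$ is sufficiently small. Apply (1.3), (1.4), (1.6) to $SF$, taking $L=I$ and taking for $U_0$ the upper factor of $SF'(x_0)$. Then the conclusions of Corollary 4.1 hold for all $x_0$ in a neighborhood of $x^*$ that depends on $\omega$.*

*Proof.* If $F'(x^*)=L_*U_*$, the lower factor of $SF'(x^*)$ is $SL_*S^{-1}$. A nonzero entry $(i,j)$ of $L_*$ below the diagonal has $\ell(i)>\ell(j)$. Hence $SL_*S^{-1}=I+O(\omega)$. Fix $\omega$ so small that

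$$\|I-(SL_*S^{-1})^{-1}\|<\tau/6.$$

By continuity, the condition $\|I-L_0^{-1}L\|\le\tau/6$ in (3.1) holds for $SF$ with $L=I$ whenever $x_0$ is near $x^*$. The rest follows as in Corollary 4.1. ∎
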